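# Worst-Case Drawdown of Supported Trust Region Optimization for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supported Trust Region optimization (STR) comes with a bound on the return lost in one update. An offline learner cannot test its checkpoints, so we ask for the *drawdown*, the largest loss from any iterate to any later one. We determine its worst case, up to universal constants, for four kinds of critic. With fitted Q evaluation, and under the assumptions of the per-step guarantee, STR can become nearly optimal and then lose almost all of its return. This happens however small the trust region and the approximation error are. Averaging the fitted iterates limits the drawdown to order $H\sqrt C\epsilon+\alpha H^2$ for runs of any length, where $H$ is the horizon, $C$ the concentrability, $\epsilon$ the Bellman residual and $\alpha$ the trust region size. The second term is necessary for every $\epsilon>0$, and it disappears when the normalizer of the policy update is added to the critic's target. For critics with uniform error $\epsilon$ and temperature $\lambda$, the sharp order is $\epsilon H+\epsilon H^2\min\{1,\epsilon/\lambda\}$.

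## 1. Introduction

Offline Reinforcement Learning (RL) trains a policy on recorded data. Without the environment, the learner has no direct way of noticing that training has begun to hurt. Iterative offline methods are known to improve at first and deteriorate later (Brandfonbrener et al., 2021).

Trust regions are a natural protection. The STR algorithm of Mao et al. (2023) starts at the behavior policy and repeatedly reweights the current policy by its exponentiated advantage. Its critic is computed by Fitted Q Evaluation (FQE). Mao et al. assume that the value class is approximately complete and that the data cover every iterate. They then bound the loss of each update, a property they call safe policy improvement for each step.

However, the sum of these bounds grows with the length of the run and eventually says nothing. This leaves a basic question: *if every step is safe, how much can the whole run lose?*

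In this paper, we show that the answer depends on a property of the critic that the per-step analysis does not see. With the last FQE iterate as critic, the run can lose nearly everything. In our example each regression has a unique solution, the dataset is arbitrarily large, and every iterate and an optimal policy have occupancy ratio at most $5$. By contrast, if the critic has a small Bellman residual on the data, the errors of different iterations are averaged and the loss has a bound independent of the number of updates. We prove that this bound is tight, including a term that persists as the residual tends to zero.

We also settle the question for uniformly accurate critics, where STR is inexact natural policy gradient with a constant step size. The last-iterate guarantees of Xiao (2022) and Johnson et al. (2023) for inexact policy mirror descent have error floors of order at least $\epsilon H^2$. We obtain $O(\epsilon H)$ whenever $\lambda\ge\epsilon H$, and we find the exact order of the drawdown at all other temperatures. Vieillard et al. (2020) proved a linear dependence on the horizon for a KL-regularized *value iteration* scheme and left multi-step evaluation open. Our bounds apply to full, unregularized policy evaluation.

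## 2. Preliminaries

**RL.** We consider finite MDPs with rewards $R\in[0,1]$, transition kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $d_0$. Action sets may depend on the state. Put $H=1/(1-\gamma)$, so that values lie in $[0,H]$. A policy $\pi$ has value functions $V^\pi,Q^\pi$ and return $\eta(\pi)$. Its state-action distribution at time $t$ is $\rho_t^\pi$. Its occupancy is $\rho^\pi=(1-\gamma)\sum_t\gamma^t\rho_t^\pi$, with state marginal $d^\pi$. We write
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad (PV)(s,a)=\mathbb E[V(s')\mid s,a],\qquad \mathcal T^\pi f=R+\gamma Pf(\cdot,\pi).$$

**Offline RL.** The dataset $\mathcal D$ consists of independent transitions with $(s,a)\sim\rho^\beta$, where $\beta$ is the behavior policy. We delete all actions outside the support of $\beta$, so "optimal" always means optimal among support-constrained policies. The norm $\|\cdot\|$ is that of $L_2(\rho^\beta)$. A policy is *$C$-covered* if $\rho^\pi\le C\rho^\beta$.

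**STR.** We study the algorithm of Mao et al. (2023, Section 4.2). It starts at $\pi_1=\beta$. Given a critic $\hat Q_i$, it sets $\hat V_i=\hat Q_i(\cdot,\pi_i)$ and
$$\pi_{i+1}(a|s)=\frac{\pi_i(a|s)}{Z_i(s)}\exp\Big(\frac{\hat Q_i(s,a)-\hat V_i(s)}{\lambda}\Big),\qquad \lambda=\frac H\alpha, \tag{1}$$
where $Z_i$ is the normalizer. A smaller $\alpha$ means a smaller trust region.

The critic is the last of $K$ FQE iterates in a class $\mathcal F$ of $[0,H]$-valued functions:
$$f_k\in\arg\min_{f\in\mathcal F}\sum_{(s,a,r,s')\in\mathcal D}\big(f(s,a)-r-\gamma f_{k-1}(s',\pi_i)\big)^2. \tag{2}$$
The initialization $f_0\in\mathcal F$ is arbitrary. FQE is *warm-started* if $f_0$ is the previous critic. The per-step guarantee assumes, for all $i$ and $t$, that
$$\max_{f\in\mathcal F}\min_{g\in\mathcal F}\|g-\mathcal T^{\pi_i}f\|^2\le\epsilon_{\rm complete},\qquad \rho_t^{\pi_i}\le C\rho^\beta. \tag{3}$$

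## 3. A Unified Framework for Drawdown

This section defines the problem and gives the identity behind our upper bounds. All proofs are in Appendix B.

**Definition 3.1** (Drawdown). The drawdown of a run is $\mathrm{DD}=\sup_{m\le n}[\eta(\pi_m)-\eta(\pi_n)]$.

Thus $\mathrm{DD}$ is the most that a learner can lose by deploying the current policy instead of the best checkpoint so far.

Define two residuals of the critic:
$$\xi_i=\hat Q_i-\mathcal T^{\pi_i}\hat Q_i,\qquad \zeta_i=\xi_i-\gamma\lambda P\log Z_i .$$
The second is the residual obtained when the Bellman target uses $L_i=\hat V_i+\lambda\log Z_i$ in place of $\hat V_i$.

**Definition 3.2** (Critics). We distinguish four conditions, each imposed at every iteration.

- **(F) Fitted:** $\hat Q_i=f_K$, where $f_0,\dots,f_K$ take values in $[0,H]$ and $\|f_k-\mathcal T^{\pi_i}f_{k-1}\|\le\epsilon$ for all $k$.
- **(B) Bellman-consistent:** $\hat Q_i$ takes values in $[0,H]$ and $\|\xi_i\|\le\epsilon$.
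- **(Z) $Z$-consistent:** $\|\zeta_i\|\le\epsilon$.
- **(U) Uniformly accurate:** $\|\hat Q_i-Q^{\pi_i}\|_\infty\le\epsilon$.

Condition (F) is what generalization bounds for (2) provide. The errors may be biased and may depend on the entire history. Table 1 summarizes our results.

**Table 1.** Worst-case drawdown over all MDPs, behavior policies and admissible critics, up to universal constants. Here $\gamma\ge1/2$, $\epsilon>0$, $\alpha>0$, $C\ge5$ and $K\ge2$.

| Critic | Coverage | Drawdown |
|---|---|---|
| (F) | all iterates $C$-covered | $H$ |
| (B) | all iterates $C$-covered | $\min\{H,\ H\sqrt C\epsilon+\alpha H^2\}$ |
| (Z) | all iterates $C$-covered | $\min\{H,\ H\sqrt C\epsilon\}$ |
| (U) | not assumed | $\min\{H,\ \epsilon H+\epsilon H^2\min\{1,\epsilon/\lambda\}\}$ |

Averaging turns a critic of the first kind into one of the second. Zhou et al. (2023) use this device for the same purpose.

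**Lemma 3.3.** *If $f_0,\dots,f_K$ are as in (F), then the critic $\frac1K\sum_{k=1}^Kf_k$ satisfies (B) with error $\epsilon+H/K$.*

Write $\bar D(\pi\|\pi')=\mathbb E_{s\sim d^\pi}\mathrm{D_{KL}}(\pi\|\pi')[s]$.

**Lemma 3.4** (Window identity). *Let $m<n$ and $\bar\zeta=\frac1{n-m}\sum_{i=m}^{n-1}\zeta_i$. For arbitrary critics and every policy $\pi$,*
$$\frac{\eta(\pi)-\eta(\pi_n)}H=\langle\rho^{\pi_n}-\rho^\pi,\bar\zeta\rangle+\frac\lambda{n-m}\Big[\bar D(\pi\|\pi_m)-\bar D(\pi\|\pi_n)-\bar D(\pi_n\|\pi_m)\Big].$$

For $\pi=\pi_m$ the bracket is nonpositive. The loss over a window is therefore controlled by the *average* residual, tested against the occupancies of the two endpoints. Appendix A discusses the antecedents of this identity.

## 4. Worst-Case Drawdown of STR

### 4.1. Theory of STR with a fitted $Q$

We first show that the assumptions (3) give no protection over a whole run.

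**Theorem 4.1** (Collapse). *Fix $\gamma\ge1/2$, $\alpha>0$, $K\ge2$ and $\theta\in(0,1/10]$. There are a finite MDP, a behavior policy, a finite class $\mathcal F$, an initial function in $\mathcal F$ and indices $m<n$ with the following property. With probability tending to one as $|\mathcal D|\to\infty$, STR with warm-started FQE satisfies, up to iteration $n$:*

1. *Every regression (2) has a unique solution, and (F) holds with $\epsilon^2=\theta$.*
2. *Every iterate, and an optimal policy, satisfies $\rho_t^\pi\le5\rho_t^\beta$ for all $t$. In particular, these policies are $5$-covered.*
3. *The assumptions (3) hold with $\epsilon_{\rm complete}\le\theta$ and $C=10H$.*
4. *The policy $\pi_m$ is within $\theta H$ of optimal, and*
$$\eta(\beta)\ge(\gamma^2/2-2\theta)H,\qquad \eta(\pi_m)\ge(\gamma^2-3\theta)H,\qquad \eta(\pi_n)\le3\theta H .$$

This is consistent with the per-step guarantee, since the loss is spread over many updates.

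The construction is a ratchet with two routes. While the policy uses one route, errors at rare actions damage its decisions in a small part of the other. Coverage is preserved because that route is hardly visited. A tiny error then moves the policy to the slightly worse route, and the roles are exchanged.

The damage is possible because $f_K$ and $f_{K-1}$ can disagree at rare actions. The actor responds to $f_K$ there, while the preceding state receives its value from $f_{K-1}$.

### 4.2. Theory of STR with a Bellman-consistent $Q$

Under (B), one function plays both roles. This limits how far the ratchet can go.

**Theorem 4.2** (Safety of the whole run). *Put*
$$\Delta_{\rm B}=H\sqrt{2C}\,\epsilon+\gamma\alpha H^2/8,\qquad \Delta_{\rm Z}=H\sqrt{2C}\,\epsilon .$$
*Let $\Delta=\Delta_{\rm B}$ under (B) and $\Delta=\Delta_{\rm Z}$ under (Z). If $m<n$ and both $\pi_m$ and $\pi_n$ are $C$-covered, then*
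$$\eta(\pi_m)-\eta(\pi_n)\le\Delta .$$
*If $n\ge2$ and both $\pi_n$ and a comparator $\pi$ are $C$-covered, then*
$$\eta(\pi)-\eta(\pi_n)\le\Delta+\frac{\lambda H\log C}{n-1}.$$

The intermediate policies need not be covered. The second statement concerns the last iterate itself, whereas the usual regret analysis of offline actor-critic methods concerns a mixture of iterates.

At $\epsilon=0$, condition (B) makes the critic exact at every reachable pair, and the run is monotone. One might therefore expect the term $\alpha H^2$ to be an artifact of the proof. In fact it is present for every positive $\epsilon$.

**Theorem 4.3** (Both terms are necessary). *Let $\gamma\ge1/2$ and $\alpha,\epsilon>0$.*

1. *There is a run satisfying (B), with all iterates $5$-covered, such that $\mathrm{DD}\ge\min\{H,\alpha H^2\}/640$.*
2. *For every $C\ge2$, under either (B) or (Z), there is a run with all iterates $C$-covered such that $\mathrm{DD}\ge H\min\{1,\sqrt C\epsilon\}/3$.*

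Hence the worst-case drawdown under (B) is discontinuous at $\epsilon=0$. Keeping it below a small fraction of the value range requires $\alpha=O(1-\gamma)$, however small the positive residual is. Comparing (B) with (Z) shows that the extra loss is due entirely to $\log Z_i$.

### 4.3. Theory of STR with a uniformly accurate $Q$

If the critic is also accurate at rare actions, the drawdown vanishes with the error at every temperature.

**Theorem 4.4.** *Assume (U), and put*
$$\Delta_{\rm U}=2(1+\gamma)\epsilon H+\gamma^2H^2\min\Big\{\frac{\epsilon^2}{4\lambda},\,2\epsilon\Big\}.$$
*For all $m<n$, every policy $\pi$ and every state $s$,*
$$V^\pi(s)-V^{\pi_n}(s)\le\Delta_{\rm U}+\frac{HB}{n-m},$$
*where $B=\lambda\max_{s'}\mathrm{D_{KL}}(\pi\|\pi_m)[s']+\|(V^\pi-V^{\pi_m})_+\|_\infty$. In particular, taking $\pi=\pi_m$ gives $\mathrm{DD}\le\Delta_{\rm U}$.*

**Theorem 4.5** (Tightness at every temperature). *Let $\gamma\ge1/2$ and $\epsilon,\lambda>0$. The supremum of $\mathrm{DD}$ under (U) is at least each of*
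$$(1+\gamma)H\min\{2\epsilon,1/2\}\qquad\text{and}\qquad \min\Big\{\frac H2,\ \frac{\epsilon H^2}{8000}\min\Big\{1,\frac\epsilon\lambda\Big\}\Big\}.$$

For $\lambda\ge\epsilon H$ we have $\Delta_{\rm U}\le5\epsilon H$. For $\lambda\le\epsilon/8$ we have $\Delta_{\rm U}=2\epsilon H^2$, the familiar error floor of approximate policy iteration. If $\epsilon\le1/4$, the two theorems show that the worst-case drawdown tends to exactly $2\epsilon(1+\gamma)/(1-\gamma)$ as $\lambda\to\infty$.

### 4.4. Consequences for the Implementation of STR

**Policy Evaluation.** Suppose the regressions have error $\epsilon$, the iterates are $C$-covered, $K\ge H/\epsilon$ and $\alpha\le\sqrt C\epsilon/H$. By Lemma 3.3 and Theorem 4.2, using the average FQE iterate gives $\mathrm{DD}\le3H\sqrt C\epsilon$. By Theorem 4.1, using the last FQE iterate can give a drawdown of order $H$ under the same hypotheses.

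**Density Estimator.** Practical STR weights the data by $\pi_i/\hat\beta$ for an estimate $\hat\beta$ of the behavior policy. Over unrestricted policies, the resulting population update is (1) with critic $\hat Q_i+\lambda\log(\beta/\hat\beta)$. Theorem 4.4 therefore applies with $\epsilon$ replaced by $\epsilon+\lambda\|\log(\beta/\hat\beta)\|_\infty$.

## 5. Conclusion

We determined how much STR can lose over a run of arbitrary length. Small steps, small regression errors and covered iterates still allow a nearly complete collapse. Bellman consistency or uniform accuracy gives sharp bounds that do not grow with the number of updates.

These are worst-case results for the nonparametric update (1). The lower bounds use designed critics and long runs, and we make no claim about how often such behavior occurs with neural networks.

## A. Related Works

**Safe Policy Improvement.** One line of work compares consecutive policies (Kakade and Langford, 2002; Schulman et al., 2015; Achiam et al., 2017; Mao et al., 2023). Another compares the output with the behavior policy (Laroche et al., 2019; Cheng et al., 2022). Drawdown includes both comparisons. We are not aware of earlier matching bounds for it with biased critics.

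**Bellman Residuals.** Xie and Jiang (2020) show that controlling Bellman residuals gives error propagation linear in the horizon. Zanette et al. (2021) and Xie et al. (2021) view a critic as the exact value function of a perturbed reward, an idea we use in Lemma 3.4. Their pessimistic algorithms need coverage of the comparator only, but return a mixture of iterates. Zhou et al. (2023) also return a mixture. They average FQE iterates in their analysis and use the last iterate in their experiments. Theorems 4.1 and 4.2 separate these two choices in the purely offline setting.

**KL Regularization.** Summing logarithmic policy ratios to average errors goes back to Azar et al. (2012) and Vieillard et al. (2020). The latter is the closest antecedent of our upper bounds. It treats one regularized backup per policy update and compares with an optimal policy. The target in (Z) is the soft value used by Bas-Serrano et al. (2021). With exact critics and continuous time, Lemma 3.4 reflects the correspondence between natural gradient flow and the entropy regularization path (Müller and Cayci, 2024).

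**Inexact Policy Updates.** The quadratic error floor of approximate policy iteration, and a chain showing its tightness, appear in Bertsekas and Tsitsiklis (1996). Our lower bound in Theorem 4.5 also amplifies errors along a chain. Among recent results, Arda and Eryilmaz (2026) bound the average iterate of constant-step inexact mirror descent in average-reward MDPs. Barua and Khodadadian (2026) obtain nearly optimal last-iterate sample complexity in finite-horizon MDPs, using backward sweeps and fresh samples from a generative model. Theorem 4.4 allows arbitrary biased errors. Its proof uses the be-the-leader argument from online learning (Kalai and Vempala, 2005).

## B. Proofs

Two consequences of (1) are used throughout. First,
$$\lambda\log\frac{\pi_{i+1}}{\pi_i}=\hat Q_i-L_i. \tag{4}$$
Second, the log-odds of two actions at a state change by the difference of their critic values divided by $\lambda$.

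### B.1. Upper bounds for consistent critics

**Proof of Lemma 3.3.** Let $\bar f$ be the average and $\mathcal T=\mathcal T^{\pi_i}$. Since $\mathcal T$ is affine,
$$\bar f-\mathcal T\bar f=\frac1K\sum_{k=1}^K(f_k-\mathcal Tf_{k-1})+\frac1K(\mathcal Tf_0-\mathcal Tf_K).$$
The two terms have norms at most $\epsilon$ and $H/K$. ∎

**Proof of Lemma 3.4.** By definition, $\hat Q_i=R+\gamma PL_i+\zeta_i$. Let $\bar L$ be the average of $L_m,\dots,L_{n-1}$. Averaging (4) gives
$$\frac\lambda{n-m}\log\frac{\pi_n}{\pi_m}=R+\bar\zeta+\gamma P\bar L-\bar L .$$
Every occupancy satisfies $\mathbb E_{\rho^\pi}[\gamma P\bar L-\bar L]=-\mathbb E_{d_0}[\bar L]/H$. Taking expectations under $\rho^\pi$ therefore yields
$$\frac\lambda{n-m}\big[\bar D(\pi\|\pi_m)-\bar D(\pi\|\pi_n)\big]=\frac{\eta(\pi)-\mathbb E_{d_0}[\bar L]}H+\langle\rho^\pi,\bar\zeta\rangle .$$
Subtract the same equation with $\pi=\pi_n$. ∎

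**Proof of Theorem 4.2.** If $\rho,\rho'\le C\rho^\beta$, then $(\rho-\rho')^2\le C\rho^\beta(\rho+\rho')$. By Cauchy–Schwarz,
$$\langle\rho-\rho',f\rangle\le\sqrt{2C}\,\|f\|\quad\text{for every }f .$$
Under (Z), the inner product in Lemma 3.4 is thus at most $\sqrt{2C}\epsilon$.

Under (B), Jensen's inequality and Hoeffding's lemma give
$$0\le\lambda\log Z_i\le\frac{H^2}{8\lambda}=\frac{\alpha H}8 .$$
So $\zeta_i-\xi_i$ takes values in $[-\gamma\alpha H/8,0]$, and the inner product is at most $\sqrt{2C}\epsilon+\gamma\alpha H/8$.

In both cases,
$$\eta(\pi)-\eta(\pi_n)\le\Delta+\frac{\lambda H\,\bar D(\pi\|\pi_m)}{n-m}.$$
For the first claim take $\pi=\pi_m$. For the second take $m=1$. The chain rule gives $\bar D(\pi\|\beta)\le\mathrm{D_{KL}}(\rho^\pi\|\rho^\beta)\le\log C$. ∎

### B.2. The ratchet

Fix $\kappa\in(0,1/10]$, $M=\lceil1/\kappa\rceil$ and rewards $0<r_b<r_g<1$. The MDP has an initial state $o$, a state $b$, and $2M$ *leaves* $\ell=(c,j)\in\{0,1\}\times\{1,\dots,M\}$. Leaf $\ell$ consists of two states, $x_\ell$ and $g_\ell$.

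| State | Actions and transitions | Reward | Behavior policy |
|---|---|---|---|
| $o$ | route $c\in\{0,1\}$ leads to $x_{(c,j)}$, with $j$ uniform | $0$ | uniform |
| $x_\ell$ | *keep* leads to $g_\ell$; *quit* leads to $b$ | $0$ | uniform |
| $g_\ell$ | three self-loops $0,+,-$ | $r_g$ | $(1-2\kappa,\kappa,\kappa)$ |
| $b$ | one self-loop | $r_b$ | the only action |

Call the pairs $(g_\ell,\pm)$ *rare*. Their total mass under $\rho^\beta$ is at most $\kappa$. Outside $o$, the true action values do not depend on the policy. If $p(\pi)$ is the probability that a trajectory chooses *keep*, then
$$\eta(\pi)=\gamma^2H\big(r_b+(r_g-r_b)p(\pi)\big). \tag{5}$$

We construct the critic $\hat Q_i$ together with the function $h_i$ whose backup it approximates. Later, $h_i$ will be either the penultimate FQE iterate or $\hat Q_i$ itself. The values of $h_i$ at $o$ play no role, because $o$ is never re-entered.

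**Definition B.1.** A *spoiling rule* takes a spoiling time $i_0\le\infty$ and specifies $[0,H]$-valued functions $\hat Q_i,h_i$ on a leaf, using only that leaf's history. It must satisfy:

- **(S1)** For $i<i_0$, both functions equal the true action values. At *quit* and at $b$, they always equal the true values.
- **(S2)** $\hat Q_i=\mathcal T^{\pi_i}h_i$ at every pair of the leaf that is not rare.
- **(S3)** If $i_0<\infty$, then $\pi_i(\text{keep}\,|\,x_\ell)\to0$.

**Lemma B.2** (Ratchet). *Given a spoiling rule, one can choose the spoiling times, values $\hat Q_i(o,\cdot)\in[0,H]$ and indices $m<n$ such that $p(\pi_m)\ge1-\kappa$, $p(\pi_n)\le\kappa$, and, for all $i$ and $t$,*
$$\|\hat Q_i-\mathcal T^{\pi_i}h_i\|^2\le2\kappa H^2,\qquad \rho_t^{\pi_i}\le5\rho_t^\beta .$$

*Proof.* Call a leaf *intact* before its spoiling time. Call a spoiled leaf *settled* once its keep probability is at most $\kappa$ and stays so forever. By (S3), every spoiled leaf settles in finite time.

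At iteration $i$ we choose a preferred route $c_i$ and put
$$\hat Q_i(o,c)=\min_{c'}(\mathcal T^{\pi_i}h_i)(o,c')+\frac{\mathbb I[c=c_i]}M. \tag{6}$$
This lies between $0$ and $\gamma H+1=H$. It raises the log-odds of the preferred route by $1/(M\lambda)$.

*Schedule.* Initially all leaves are intact and we prefer route $1$. By (S1), all keep probabilities tend to one. Let $m$ be a time when they are all at least $1-\kappa$.

Next process the leaves in the order $(0,1),(1,1),(0,2),(1,2),\dots$. To process $(c,j)$, prefer route $1-c$ until $\pi_i(c|o)\le\kappa$. Then spoil the leaf, and keep the same preference until it settles. Let $n$ be the time when the last leaf settles, so that $p(\pi_n)\le\kappa$. Later preferences are arbitrary.

*Residual.* Pair leaf $(0,j)$ with leaf $(1,j)$. At any time, for all but at most one $j$, the two leaves are both intact or both settled. In the first case their values $h_i(x_\ell,\pi_i)$ coincide. In the second case both values lie in $[(1-\kappa)v,(1-\kappa)v+\kappa H]$, where $v=\gamma Hr_b$.

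The two backups at $o$ therefore differ by at most $H(\kappa+1/M)\le2\kappa H$. By (6), the residual at $o$ has absolute value at most $2\kappa H$. At rare pairs it has absolute value at most $H$, and elsewhere it is zero. Its squared norm is at most $(4\kappa^2+\kappa)H^2\le2\kappa H^2$.

*Coverage.* At a pair that is not rare, the ratio $\rho_t^{\pi_i}/\rho_t^\beta$ is at most $4/(1-2\kappa)\le5$. At a rare pair of the leaf $\ell=(c,j)$, it equals
$$\frac4\kappa\,\pi_i(c|o)\,\pi_i(\text{keep}|x_\ell)\,\pi_i(\pm|g_\ell).$$
One of the three probabilities is at most $\kappa$: the third if the leaf is intact, the second if it is settled, and the first otherwise. ∎

### B.3. Collapse under fitted Q evaluation

The next lemma turns a prescribed sequence of approximate backups into the actual output of least squares.

**Lemma B.3** (Realization). *Let $\gamma\ge1/2$ and $\theta\in(0,1)$. In a finite MDP with behavior policy $\beta$, let $F_0,\dots,F_T$ be $[0,H]$-valued functions and $\sigma_1,\dots,\sigma_T$ policies with*
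$$\|F_t-\mathcal T^{\sigma_t}F_{t-1}\|^2<\frac\theta{32H}\qquad(1\le t\le T).$$
*One can add a disjoint component with one action per state and initial probability $\theta$, extend the $F_t$, and choose a finite class $\mathcal F$ containing them, so that:*

1. *The completeness error is at most $\theta$ for every policy, and $\|F_t-\mathcal T^{\sigma_t}F_{t-1}\|^2\le\theta$ for every $t$.*
2. *With probability tending to one as $|\mathcal D|\to\infty$, for every $t$, the function $F_t$ is the unique solution of (2) with policy $\sigma_t$ and previous iterate $F_{t-1}$.*

*Proof.* Let $J\ge T+2$ be a power of two. The rows of a Hadamard matrix give words $w_{-1},w_0,\dots,w_T\in\{1/4,3/4\}^J$, any two of which differ in half of their coordinates.

Add states with transitions $y_j\to z_j\to\bot\to\bot$ for $j\le J$. The rewards at $y_j$, $z_j$ and $\bot$ are $0$, $1/2$ and $0$. With probability $\theta$, the process starts at a uniformly chosen $y_j$. Put $\omega=\theta/H$. Under $\rho^\beta$, the states $y_j$ have total mass $\omega$ and the states $z_j$ have total mass $\gamma\omega$. Extend
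$$F_t(z_j)=w_t(j),\qquad F_t(y_j)=\gamma w_{t-1}(j),\qquad F_t(\bot)=0 .$$

Let $\mathcal N$ consist of all functions that vanish at $\bot$ and at every $z_j$, and elsewhere take values in a fixed grid of $[0,H]$ with mesh at most $\sqrt\omega/2$. Set $\mathcal F=\{F_0,\dots,F_T\}\cup\mathcal N$.

Any backup of a member of $\mathcal F$ takes values in $[0,H]$, equals $1/2$ at each $z_j$ and vanishes at $\bot$. Its squared distance to $\mathcal N$ is at most $\gamma\omega/4+\omega/4\le\theta$. This proves approximate completeness.

Let $\mathcal L_t(f)=\|f-\mathcal T^{\sigma_t}F_{t-1}\|^2$. Every $F_{t'}$ incurs loss $\gamma\omega/16$ on the states $z_j$. On the states $y_j$, it incurs loss $0$ if $t'=t$ and $\gamma^2\omega/8\ge\omega/32$ otherwise. Every member of $\mathcal N$ incurs loss $\gamma\omega/4$ on the states $z_j$. Hence
$$\mathcal L_t(F_t)<\frac{\gamma\omega}{16}+\frac\omega{32}\le\mathcal L_t(f)\qquad\text{for all }f\in\mathcal F\setminus\{F_t\}.$$
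In particular $\mathcal L_t(F_t)\le\theta$.

By the law of large numbers, the normalized empirical loss converges to $\mathcal L_t(f)$ plus a constant independent of $f$. There are finitely many pairs $(t,f)$, so all the strict comparisons hold empirically with probability tending to one. ∎

**Proof of Theorem 4.1.** Use the ratchet with $r_g=1-\theta$, $r_b=\theta$ and $\kappa<\theta/(64H^3)$. We prescribe the FQE iterates $f_{i,k}$ at iteration $i$. Put $f_{1,0}=Q^\beta$ and $f_{i+1,0}=f_{i,K}$. For $1\le k\le K$, let $f_{i,k}=\mathcal T^{\pi_i}f_{i,k-1}$, with two exceptions:

- At the rare pairs of a spoiled leaf, $f_{i,k}=0$ for $k<K$, and $f_{i,K}=H$.
- At $o$, the values of $f_{i,K}$ are given by (6).

Take $\hat Q_i=f_{i,K}$ and $h_i=f_{i,K-1}$. All values lie in $[0,H]$. Condition (S2) holds by definition. Condition (S1) holds because the true values outside $o$ are fixed by every $\mathcal T^\pi$.

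For (S3), note that in a spoiled leaf
$$\hat Q_i(g_\ell,0)\le r_g+\gamma H=H-\theta,\qquad \hat Q_i(g_\ell,\pm)=H .$$
Thus $\pi_i(0|g_\ell)\to0$. Since $K\ge2$, the function $h_i$ vanishes at the rare pairs of this leaf, and so
$$\hat Q_i(x_\ell,\text{keep})=\gamma\,\pi_i(0|g_\ell)\,h_i(g_\ell,0)\to0 .$$
The critic value of *quit* stays at $\gamma H\theta>0$, which proves (S3).

Apply Lemma B.2. The last backup of each iteration has squared error at most $2\kappa H^2<\theta/(32H)$. The other backups err only at rare pairs, so they satisfy the same bound.

Concatenate the $f_{i,k}$ for $i\le n$ and apply Lemma B.3. By induction over the regressions, warm-started FQE and update (1) reproduce the prescribed run with probability tending to one. This proves item 1 and the completeness bound.

The added component has the same distribution under all policies, so Lemma B.2 gives item 2 for the iterates. The policy that always chooses *keep* and agrees with $\beta$ elsewhere is optimal and has ratio at most $2$.

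Under $\beta$, each pair is visited only at time $0$, only at time $1$, or with the same probability at all times $t\ge2$. Therefore
$$\rho_t^\beta\le\max\{H,H/\gamma,\gamma^{-2}\}\,\rho^\beta\le2H\rho^\beta ,$$
which completes item 3.

Finally, (5) shows that $|\eta(\pi)/H-\gamma^2p(\pi)|\le\theta$ before the component is added. Afterwards the difference is at most $2\theta$, where $p$ is still computed from $o$. Item 4 follows from $p(\beta)=1/2$, $p(\pi_m)\ge1-\kappa$, $p(\pi_n)\le\kappa$ and $\kappa\le\theta$. ∎

### B.4. Lower bounds for consistent critics

**Proof of Theorem 4.3.** *Part 1.* Define
$$\phi(u)=\frac{2\sinh(u/2)}{1+2\cosh(u/2)} .$$
This function is increasing and satisfies $\min\{u,1\}/4\le\phi(u)\le\min\{u/2,1\}$ for $u\ge0$.

Let $\delta=\min\{H/4,\sqrt\lambda/2\}$ if $\lambda\ge1/4$, and $\delta=1/4$ otherwise. Put $u=\delta/\lambda$ and $\nu=\delta\phi(u)$. In the first case, $u\le1$ and $\delta u=\min\{\alpha H/16,1/4\}$. In the second case, $u>1$. In both cases,
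$$\min\{\alpha H,4\}/64\le\nu\le1/4 .$$

Use the ratchet with $r_g=1/2$, $r_b=(1-\nu)/2$ and $2\kappa H^2\le\epsilon^2$. We give a spoiling rule with $h_i=\hat Q_i$. Given offsets $\delta_+,\delta_-$, let $\mu=\pi_i(+|g_\ell)\delta_++\pi_i(-|g_\ell)\delta_-$ and set
$$\hat Q_i(g_\ell,0)=H(\tfrac12+\gamma\mu),\qquad \hat Q_i(g_\ell,\pm)=\hat Q_i(g_\ell,0)+\delta_\pm,\qquad \hat Q_i(x_\ell,\text{keep})=\gamma H(\tfrac12+\mu).$$
Then $\hat V_i(g_\ell)=H(\frac12+\mu)$, so (S2) holds. The values lie in $[0,H]$ whenever $|\delta_\pm|\le H/4$ and $|\mu|\le1/4$. Before the spoiling time use zero offsets, which gives (S1).

The log-odds of $\pm$ against $0$ change by $\delta_\pm/\lambda$. After the spoiling time, take finitely many steps with $|\delta_\pm|\le1/4$ to bring these two log-odds exactly to $-u/2$ and $u/2$.

From then on, give offset $\delta$ to the less likely rare action and $-\delta$ to the more likely one. Each update exchanges their probabilities, and $\mu=-\nu$ at every step. The critic value of *keep* is then $\gamma H(\frac12-\nu)<\gamma Hr_b$, which proves (S3).

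Lemma B.2 now gives (B) and $5$-coverage. By (5),
$$\mathrm{DD}\ge\gamma^2H\,\frac\nu2\,(1-2\kappa)\ge\frac{H\nu}{10}\ge\frac{\min\{H,\alpha H^2\}}{640}.$$

*Part 2.* Let $g=\min\{1,\sqrt C\epsilon\}/2$. Take one state with two actions, rewards $R=(2g,g)$ and behavior policy $(1/C,1-1/C)$. Every policy is $C$-covered. The altered reward $R'=(0,g)$ satisfies $\|R'-R\|\le\epsilon$.

For $r\in\{R,R'\}$, consider the critic
$$r+\gamma H\,\mathbb E_{\pi_i}[r]\quad\text{under (B)},\qquad r+\gamma H\lambda\log\mathbb E_{\pi_i}[e^{r/\lambda}]\quad\text{under (Z)}.$$
It takes values in $[0,H]$, and its residual is $r-R$. Use $r=R$ until the first action has probability close to one. Then use $r=R'$, which drives this probability to zero. The loss can be made arbitrarily close to $gH$. ∎

### B.5. Upper bound for uniformly accurate critics

For a state function $V$, write $\mathcal T^\pi V=(R+\gamma PV)(\cdot,\pi)$. We use the standard fact that $\mathcal T^\pi V\ge V-c$ implies $V^\pi\ge V-cH$, for a constant $c$. In this subsection inner products are over actions, and inequalities hold at every state.

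**Proof of Theorem 4.4.** Write $V_i=V^{\pi_i}$ and $N=n-m$, and put
$$\bar V=\frac1N\sum_{i=m}^{n-1}V_i,\qquad \sigma=\min\Big\{\frac{\epsilon^2}{4\lambda},2\epsilon\Big\},\qquad \Lambda=\lambda\max_s\mathrm{D_{KL}}(\pi\|\pi_m)[s].$$
By (U), $|\langle\pi',\hat Q_i\rangle-\mathcal T^{\pi'}V_i|\le\epsilon$ for every policy $\pi'$.

Take expectations in (4), and in its sum over $m\le i<k$. Nonnegativity of the KL divergence gives
$$\langle\pi_i,\hat Q_i\rangle\le L_i\le\langle\pi_{i+1},\hat Q_i\rangle, \tag{7}$$
$$\sum_{i=m}^{k-1}\langle\pi,\hat Q_i\rangle-\Lambda\le\sum_{i=m}^{k-1}L_i\le\sum_{i=m}^{k-1}\langle\pi_k,\hat Q_i\rangle. \tag{8}$$

*Step 1: one update.* At a given state, let $\tau=\|\pi_{i+1}-\pi_i\|_1\le2$. By (4) and Pinsker's inequality,
$$\langle\pi_{i+1}-\pi_i,\hat Q_i\rangle=\lambda\big[\mathrm{D_{KL}}(\pi_{i+1}\|\pi_i)+\mathrm{D_{KL}}(\pi_i\|\pi_{i+1})\big]\ge\lambda\tau^2 .$$
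Thus $\mathcal T^{\pi_{i+1}}V_i-V_i\ge\lambda\tau^2-\epsilon\tau\ge-\sigma$, and so $V_{i+1}\ge V_i-H\sigma$. Applying $\mathcal T^{\pi_{i+1}}$ and then (7) gives
$$V_{i+1}\ge\mathcal T^{\pi_{i+1}}V_i-\gamma H\sigma\ge L_i-\epsilon-\gamma H\sigma. \tag{9}$$

*Step 2: the window average is nearly as good as $\pi$.* Let $c=2\epsilon+\gamma H\sigma$. For $m<k\le n$, inequalities (9) and (8) give
$$\sum_{i=m}^{k-1}V_{i+1}\ge\sum_{i=m}^{k-1}\mathcal T^\pi V_i-\Lambda-Nc .$$
Let $U_k=\max_s\sum_{i=m}^k(V^\pi-V_i)(s)$. Since $V^\pi=\mathcal T^\pi V^\pi$, it follows that
$$U_k\le\gamma U_{k-1}+B+Nc,\qquad U_m\le B .$$
By induction, $U_{n-1}\le H(B+Nc)$. Equivalently,
$$\bar V\ge V^\pi-H(c+B/N). \tag{10}$$

*Step 3: the last iterate is nearly as good as the window average.* The first inequality of (7) and the second of (8) give $\bar V\le\mathcal T^{\pi_n}\bar V+2\epsilon$. Hence
$$V_n\ge\bar V-2\epsilon H. \tag{11}$$

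*Step 4: conclusion.* The outer terms of (8) give $\mathcal T^{\pi_n}\bar V\ge\mathcal T^\pi\bar V-2\epsilon-B/N$. Apply $\mathcal T^{\pi_n}$ to (11) and $\mathcal T^\pi$ to (10) to obtain
$$V_n\ge\mathcal T^{\pi_n}\bar V-2\gamma\epsilon H\ge V^\pi-\gamma H(c+B/N)-2\epsilon-B/N-2\gamma\epsilon H .$$
Since $1+\gamma H=H$, the right side equals $V^\pi-\Delta_{\rm U}-HB/N$. ∎

### B.6. Lower bounds for uniformly accurate critics

Adding a constant to all rewards, with the corresponding shift of the critics, changes neither the policies nor the drawdown. It is therefore enough to keep the rewards in an interval of length one. Put
$$q=\epsilon/\lambda,\qquad d=\epsilon H\min\{1,q\}/4000 .$$

An *oscillator with offset $b$* is an absorbing state with two actions whose rewards are $-b/H\pm\epsilon/2$. If the better action has log-odds $\vartheta$, the value of the state is $-b+\frac{\epsilon H}2\tanh(\vartheta/2)$. The true action gap is $\epsilon$, so a critic satisfying (U) can report any gap in $[-\epsilon,\epsilon]$. It can thus move $\vartheta$ by any amount in $[-q,q]$.

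Accordingly, call a sequence $(v_t)$ *feasible* if $v_t=\frac{\epsilon H}2\tanh(\vartheta_t/2)$ with $|\vartheta_{t+1}-\vartheta_t|\le q$ for all $t$. The next lemma shows that an actor choosing between two opposite oscillators can be made to lose $d$ on average.

**Lemma B.4.** *Let $\gamma\ge1/2$. There is a sequence $(u_t)_{t\in\mathbb Z}$, constant for $t\le0$ and periodic for $t\ge0$, such that*
$$v_t=\frac{\lambda(u_{t+1}-u_t)}{2\gamma}$$
*is feasible, and the average of $\gamma v_t\tanh(u_t/2)$ over a period is at most $-d$.*

*Proof.* *Case $q\sqrt H\le12$.* Choose $\omega\in[q\sqrt H/8,\,q\sqrt H/4]$ such that the half-period $T$ of $\cos(\omega t)$ is an integer. This is possible because $T$ ranges over an interval $[y,2y]$ with $y\ge1$.

Let $u_t=\cos(\omega\max\{t,0\})$. Then
$$|v_t|\le\lambda\omega\le\epsilon H/4,\qquad |v_{t+1}-v_t|\le\lambda\omega^2\le\epsilon Hq/16 .$$
On $|v|\le\epsilon H/4$, the map $v\mapsto2\operatorname{artanh}(2v/(\epsilon H))$ has Lipschitz constant $16/(3\epsilon H)$. Hence $(v_t)$ is feasible.

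Let $\psi(u)=2\log\cosh(u/2)$. Then $\psi'(u)=\tanh(u/2)$, and $\psi''\ge1/3$ on $[-1,1]$. Therefore
$$\gamma v_t\tanh(u_t/2)\le\frac\lambda2\big[\psi(u_{t+1})-\psi(u_t)\big]-\frac\lambda{12}(u_{t+1}-u_t)^2 .$$
The first term sums to zero over a period. The average of $|u_{t+1}-u_t|$ is $2/T\ge\omega/2$. By Jensen's inequality, the required average is at most
$$-\lambda\omega^2/48\le-\epsilon Hq/3072\le-d .$$

*Case $q\sqrt H>12$.* Let $a=\frac{\epsilon H}2\tanh(q/4)$. Then $a\ge\epsilon H\min\{1,q\}/10\ge\lambda$. For $t\ge0$, put $u_t=(-1)^{t+1}\gamma a/\lambda$.

This gives $v_t=(-1)^ta$ for $t\ge0$ and $v_t=0$ for $t<0$. The corresponding $\vartheta_t$ are $(-1)^tq/2$ and $0$, so the sequence is feasible. For $t\ge0$,
$$\gamma v_t\tanh(u_t/2)=-\gamma a\tanh\frac{\gamma a}{2\lambda}\le-\frac a{10}\le-d .\qquad ∎$$

**Proof of Theorem 4.5.** *First bound.* Fix $0<g<\min\{2\epsilon,1/2\}$. The initial state has action $0$, with reward $0$ and successor $w_0$, and action $1$, with reward $-g$ and successor $w_1$. Both successors are absorbing. The two actions at $w_0$ have rewards $0$ and $-g$. Those at $w_1$ have rewards $-g$ and $-2g$.

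At a state whose true action gap is below $2\epsilon$, the critic can freeze the policy or drive it toward either action. We use three phases, with exact critics wherever nothing else is specified.

1. Run until all three states nearly always choose their better action. The return is arbitrarily close to $0$.
2. Freeze $w_1$, drive $w_0$ toward its worse action, and then freeze $w_0$. Both values are now close to $-gH$, so the gap at the initial state is below $2\epsilon$. Drive the initial state toward action $1$ for $N$ steps.
3. Drive $w_1$ toward its worse action, to within a prescribed tolerance.

The length of phase 3 does not depend on $N$, and each of its steps changes the log-odds at the initial state by at most $H/\lambda$. For large $N$, that state therefore still chooses action $1$ with probability close to one. The final return is arbitrarily close to
$$-g-2\gamma gH=-(1+\gamma)gH .$$
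Letting $g$ increase to $\min\{2\epsilon,1/2\}$ proves the first bound.

*Second bound.* Take $(u_t)$ and $(v_t)$ from Lemma B.4, and let $-d'\le-d$ be the period average in that lemma. Define $b_1=0$ and $b_{j+1}=\gamma b_j+d/2$, so that $b_j$ increases to $dH/2$.

Build a chain $s_1,\dots,s_J$ with initial state $s_J$ and zero rewards. At $s_j$, actions $+$ and $-$ lead to oscillators $w_j^+$ and $w_j^-$ with offset $b_j$. For $j>1$, a third action *next* leads to $s_{j-1}$. The behavior policy is uniform at the oscillators. At $s_j$ it has full support, and the log-odds of $+$ against $-$ are $u_0$.

Use exact critics on the chain. Given $m$, steer the oscillators so that
$$V^{\pi_i}(w_j^\pm)=-b_j\pm v_{i-m-1}.$$
This is possible by feasibility. By the definition of $v_t$, the log-odds of $+$ against $-$ at every $s_j$ equal $u_{i-m-1}$.

Up to iteration $m$, the oscillators have constant values $-b_j$, and $s_1$ has value $0$. Suppose that the value of $s_{j-1}$ tends to $0$ as this phase lengthens. Then *next* eventually has a positive margin over the other two actions at $s_j$, so the value of $s_j$ also tends to $0$. By induction, $\eta(\pi_m)\to0$ as $m\to\infty$.

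Now fix $m$. We claim that the time average of $V^{\pi_i}(s_j)$ converges to $-\gamma b_j-d'$. With $t=i-m-1$, the value at $s_j$ conditional on choosing $+$ or $-$ is
$$-\gamma b_j+\gamma v_t\tanh(u_t/2). \tag{12}$$
This proves the claim for $j=1$.

Suppose it holds for $j-1$. Since $v_t$ has period average zero, the increments of the log-odds of *next* against $+$ at $s_j$ have limiting average
$$\frac\gamma\lambda\,(b_j-\gamma b_{j-1}-d')\le-\frac{\gamma d}{2\lambda}<0 .$$
So the probability of *next* tends to zero, and (12) proves the claim for $j$.

It follows that $\liminf_i\eta(\pi_i)\le-\gamma b_J-d$. For large $J$, this is strictly below $-dH/2$. Taking $m$ large then gives
$$\mathrm{DD}\ge\frac{dH}2=\frac{\epsilon H^2}{8000}\min\Big\{1,\frac\epsilon\lambda\Big\}.$$

The rewards lie in an interval of length $\epsilon+d/2$. If this exceeds one, decrease $\epsilon$ until it equals one, which only strengthens (U). Then either $d\ge1$ and the chain gives $\mathrm{DD}\ge H/2$, or $\epsilon>1/2$ and the first bound gives the same conclusion. ∎
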